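# Selective Classification with Learned Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

The SGR method of Geifman and El-Yaniv bounds the selective risk of a trained classifier at $\lceil\log_2 m\rceil$ thresholds of one fixed confidence score, using $m$ labeled examples. In this paper we bound it along an unlimited nested sequence of selection functions learned from those same examples. The learner may fit any model to the examples it has rejected, may watch its empirical risk, and may stop when it likes. We show that the probability that a level-$\alpha$ binomial bound ever fails is at most $\alpha\Lambda\ln(2em\Lambda)$, where $\Lambda=\ln(1/\alpha)/(1-\alpha)^2$. There is no complexity term, and the leading constant is optimal even for thresholds of a fixed score. For a given risk target we determine the worst-case failure probability exactly, for every $m$ and every monotone stopping rule. We also prove a coverage guarantee, and a lower bound for all learners with the same leading constant.

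## 1 Introduction

A classifier that may decline to answer is only as useful as the promise attached to the answers it gives. Selective prediction [5, 7] makes such a promise by giving up coverage in exchange for a lower error rate. The price depends on how well we choose what to reject. Think of a diagnostic network whose rejected cases reveal that it is overconfident on images from one scanner. We would like to repair the rejection rule, check the error rate, and repair it again, without collecting new labels each time.

Geifman and El-Yaniv [9] introduced selection with guaranteed risk (SGR) for deep networks. SGR performs a binary search over thresholds of a given confidence-rate function. Their main result (Theorem 3.2 there) states that the binomial bounds of its $k=\lceil\log_2m\rceil$ iterations, each at level $\delta/k$, hold together with probability $1-\delta$. It gives no guarantee on coverage. Its proof sketch treats each visited threshold as fixed, although the search depends on the labels, and we do not rely on it.

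Later work mostly fixes the candidates in advance. Learn then Test [2] applies a multiple testing procedure to a grid, and Yu and Liu [19] certify risk, coverage and utility together over a grid. Nguyen et al. [12] obtain uniform bounds for a fixed score by combining bands for monotone components of the risk. Simultaneous bounds are also known for the proportion of false discoveries in a finite batch [10, 14], whereas our target is the population risk. For guarantees on average over the sample, Angelopoulos [1] bounds the selective error up to a stability term that depends on the distribution.

The closest work is the *chiseling* method of Cheng, Spector and Janson [4], which builds on interactive testing [11]. From it we take the idea of shrinking a region using only the examples outside it. Chiseling gives valid inference at one stopping time chosen without seeing the outcomes inside the region. It can also test one fixed cutoff repeatedly, by dividing an error budget among the tests.

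In this paper the learner sees its error count at every step, and all of its iterates are bounded at once. We prove the following.

- The bound used by SGR holds uniformly over an unlimited learned sequence (Theorem 3.4), with an optimal leading constant (Proposition 5.1). The risk target may therefore be chosen after seeing the results. All thresholds of a fixed score are a special case.
- For a fixed target, the worst-case failure probability equals the probability that a sequence of coin tosses crosses a boundary (Theorem 3.6). In the worst case, learning the rejection function costs exactly nothing beyond scanning a fixed score.
- The expected selective risk can be controlled with no multiplicity correction (Theorem 3.7).
- The sample size needed to certify a given coverage is optimal in the worst case, up to a factor $1+o(1)$ (Theorems 5.2 and 5.3).

## 2 Problem Setting

Let $P$ be a distribution over $\mathcal X\times\mathcal Y$, let $f$ be a given classifier, and let $\ell=\mathbf 1\{f(x)\ne y\}$. The sample $S_m=\{(x_i,y_i)\}_{i=1}^m$ is i.i.d. from $P$, with losses $\ell_1,\dots,\ell_m$. For a selection function $g:\mathcal X\to\{0,1\}$, put
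$$a(g)=E_P[\ell\,g(x)],\qquad c(g)=E_P[(1-\ell)g(x)].$$
The *coverage* is $\phi(g)=a(g)+c(g)$. The *selective risk* is $R(g)=a(g)/\phi(g)$, taken to be $0$ if $\phi(g)=0$. Let $V(g)$ and $W(g)$ be the numbers of misclassified and correctly classified examples of $S_m$ that $g$ accepts. Given $r^*,\delta\in(0,1)$, we want a selection function $\hat g$ of large coverage such that
$$\Pr\{R(\hat g)>r^*\}\le\delta.\tag{1}$$

A *peeling strategy* (the term is from [8]) produces selection functions
$$1\equiv g_0\ge g_1\ge g_2\ge\cdots,$$
where $g_{t+1}$ is computed from the information $\mathcal F_t$. This consists of an independent random seed, all the losses $\ell_1,\dots,\ell_m$, and, for each $s\le t$, the triples $(i,x_i,y_i)$ with $g_s(x_i)=0$. We assume only that $g_{t+1}(x)$ is jointly measurable in this information and in $x$. We write $a_t,c_t,\phi_t,R_t,V_t,W_t$ for the quantities associated with $g_t$. The strategy knows $V_t$ and $W_t$, but it does not see the inputs that are still accepted.

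Throughout, $0<\alpha\le1/2$ and $\Lambda=\ln(1/\alpha)/(1-\alpha)^2$, so that $\Lambda>1$. For $w\ge1$, let $B^*_\alpha(v,w)$ be the solution $b$ of
$$\Pr\{\mathrm{Bin}(v+w,b)\le v\}=\alpha,$$
and let $B^*_\alpha(v,0)=1$. This is the Clopper–Pearson bound used in [9]. We write $\mathrm{kl}(p,q)$ for the relative entropy between Bernoulli laws.

## 3 Peeling with Guaranteed Risk Control

Algorithm 1 runs a peeling strategy until its counts enter a set $\mathcal C$ of pairs of nonnegative integers. The default choice is
$$\mathcal C_\alpha=\{(v,w):B^*_\alpha(v,w)\le r^*\}.$$

> **Algorithm 1: Peeling with Guaranteed Risk (PGR)**
>
> Input: $f$, $S_m$, a peeling strategy, and a set $\mathcal C$.
>
> 1. Set $t=0$ and $g_0\equiv1$.
> 2. If $(V_t,W_t)\in\mathcal C$, output $\hat g=g_t$.
> 3. Otherwise compute $g_{t+1}\le g_t$ from $\mathcal F_t$, reveal the newly rejected examples, increase $t$, and return to step 2.
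>
> If no iterate enters $\mathcal C$, the output is $\hat g\equiv0$.

### 3.1 A Uniform Bound for All Iterations

Our first lemma is a variant of [4, Theorem 3.2] in which we also condition on the losses.

**Lemma 3.1.** *Given $\mathcal F_t$, the examples accepted by $g_t$ are accepted by $g_{t+1}$ independently. The acceptance probability is $a_{t+1}/a_t$ for a misclassified example and $c_{t+1}/c_t$ for a correctly classified one.*

**Proof.** We show by induction that, given $\mathcal F_t$, the accepted examples are independent and example $i$ has law $P(\cdot\mid\ell=\ell_i,\ g_t=1)$. This holds for $t=0$. Given $\mathcal F_t$, the function $g_{t+1}$ is fixed, so the claim at time $t$ gives the stated probabilities. Passing to $\mathcal F_{t+1}$ reveals, separately for each accepted example, either its value or only the fact that $g_{t+1}(x_i)=1$. This preserves independence and conditions each survivor on $g_{t+1}=1$. ∎

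In particular, almost surely $c_t>0$ whenever $W_t\ge1$. Our main tool is the family of processes
$$M_t^{(j)}=\Big(\frac{a_t}{c_t}\Big)^{j}\,\frac{W_t(W_t-1)\cdots(W_t-j+1)}{(V_t+1)(V_t+2)\cdots(V_t+j)},\qquad j=1,2,\dots,$$
with $M^{(j)}_t=0$ if $c_t=0$. Since $a_t/c_t=R_t/(1-R_t)$, they track the true risk as it changes. The case $j=1$ is a population analogue of the martingales used for false discovery rate control [3, 17].

**Lemma 3.2.** *Each $M^{(j)}$ is a nonnegative supermartingale for $(\mathcal F_t)$, and $EM_0^{(j)}\le1$.*

**Proof.** Condition on $\mathcal F_t$, and write $v=V_t$ and $w=W_t$. If $a_{t+1}c_{t+1}=0$, then $M^{(j)}_{t+1}=0$. Otherwise let $p=a_{t+1}/a_t$ and $q=c_{t+1}/c_t$. By Lemma 3.1, $V_{t+1}\sim\mathrm{Bin}(v,p)$ and $W_{t+1}\sim\mathrm{Bin}(w,q)$ are independent. We have
$$E\big[q^{-j}W_{t+1}\cdots(W_{t+1}-j+1)\big]=w\cdots(w-j+1)$$
and
$$E\Big[\frac{p^j\,V_{t+1}!}{(V_{t+1}+j)!}\Big]=\frac{v!}{(v+j)!}\sum_{i=0}^v\binom{v+j}{i+j}p^{i+j}(1-p)^{v-i}\le\frac{v!}{(v+j)!}.$$
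Multiplying these, and then by $(a_t/c_t)^j$, gives the supermartingale inequality.

If $a_0\in\{0,1\}$, then $M_0^{(j)}=0$. Otherwise $M_0^{(j)}=\pi(V_0+j)/\pi(V_0)$, where $\pi$ is the mass function of $V_0\sim\mathrm{Bin}(m,a_0)$. Its mean is $\sum_{v\ge0}\pi(v+j)\le1$. ∎

The next lemma connects these processes to the bound $B^*_\alpha$.

**Lemma 3.3.** *Let $w\ge1$, $n=v+w$, $b=B^*_\alpha(v,w)$ and $Z\sim\mathrm{Bin}(n,b)$. Put $p_0=\Pr\{Z=v\}$ and $\mu=E[Z-v\mid Z>v]$. Then*
$$\mu p_0\le2\alpha(1-\alpha)\Lambda\qquad\text{and}\qquad\frac{vw}{2n}\le\mu^2\le\frac{n\Lambda}2.$$

**Proof.** Let $\bar z=E[Z\mid Z\le v]$ and $d=nb-\bar z>0$. For $\lambda\le0$, Jensen's inequality gives $Ee^{\lambda Z}\ge\alpha e^{\lambda\bar z}$. Optimizing over $\lambda$,
$$\ln\frac1\alpha\ \ge\ n\,\mathrm{kl}(\bar z/n,b)=n\int_{\bar z/n}^b\frac{u-\bar z/n}{u(1-u)}\,du.$$
The denominator is at most $1/4$, and also at most $b(1-\bar z/n)$. Hence
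$$d^2\le\tfrac n2\ln\tfrac1\alpha,\qquad d^2\le2b(n-\bar z)\ln\tfrac1\alpha.\tag{2}$$
Since $nb=\alpha\bar z+(1-\alpha)(v+\mu)$, we have $\mu+(v-\bar z)=d/(1-\alpha)$. As $v\ge\bar z$, the first part of (2) gives $\mu^2\le n\Lambda/2$. As also $\mu\le w$,
$$\frac\mu w\le\frac{\mu+(v-\bar z)}{w+(v-\bar z)}=\frac{d}{(1-\alpha)(n-\bar z)}.$$
The sum $\sum_{i\le v}(nb-i)\Pr\{Z=i\}$ equals $\alpha d$, and it telescopes to $wbp_0$ (de Moivre's identity). By the second part of (2),
$$\mu p_0=\frac\mu w\cdot\frac{\alpha d}{b}\le\frac{\alpha d^2}{(1-\alpha)b(n-\bar z)}\le2\alpha(1-\alpha)\Lambda.$$

It remains to bound $\mu$ from below. Let $D=(Z-v)_+$ and $\Delta=nb-v$. Since $v$ is a median of $\mathrm{Bin}(n,v/n)$ and $\alpha\le1/2$, we have $\Delta\ge0$. The binomial law is log-concave, so its hazard rate increases, and $E[D-j\mid D>j]\le\mu$ for $0\le j<w$. Therefore
$$\tfrac12ED^2\le\sum_{j\ge0}E(D-j)_+\le\mu\sum_{j\ge0}\Pr\{D>j\}=(1-\alpha)\mu^2.$$
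Writing $Z$ as a sum of $n$ Bernoulli variables gives
$$ED^2-\Delta(1-\alpha)\mu=\mathrm{Cov}(Z,D)=nb(1-b)\Pr\{\mathrm{Bin}(n-1,b)\ge v\}\ge nb(1-b)(1-\alpha).$$
Using $\mu\ge1$, we conclude that
$$2\mu^2\ge nb(1-b)+\Delta\ge\frac{v(w-\Delta)}n+\Delta\ge\frac{vw}n.\qquad∎$$

We now combine the $M^{(j)}$ by Robbins' method of mixtures [13]. We use Ville's inequality: a nonnegative supermartingale $M$ satisfies $\Pr\{\exists t:M_t\ge x\}\le EM_0/x$.

**Theorem 3.4 (PGR).** *For every $P$, $f$, $m$ and peeling strategy,*
$$\Pr\big\{\exists t\ge0:\ R_t>B^*_\alpha(V_t,W_t)\big\}\le\alpha\Lambda\ln(2em\Lambda).\tag{3}$$
*Moreover, for every $0<\gamma\le1/4$,*
$$\Pr\big\{\exists t\ge0:\ R_t>B^*_\alpha(V_t,W_t),\ \ V_tW_t\ge\gamma m(V_t+W_t)\big\}\le\alpha\Lambda\Big(4+\ln\frac\Lambda\gamma\Big).\tag{4}$$

**Proof.** Let $J=\sqrt{m\Lambda/2}$, so that $J>1/2$. Define $\psi(x)=1/x$ for $0<x\le J$, and $\psi(x)=(2J-x)_+/J^2$ for $x\ge J$. This function is convex and nonincreasing. By Lemma 3.2, $M_t=\sum_{j\ge1}\psi(j)M_t^{(j)}$ is a nonnegative supermartingale. By convexity,
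$$EM_0\le\sum_{j\ge1}\psi(j)\le\int_{1/2}^\infty\psi=\ln(2J)+\tfrac12=\tfrac12\ln(2em\Lambda).$$

Suppose that $R_t>b=B^*_\alpha(V_t,W_t)$. Then $W_t\ge1$, and almost surely $c_t>0$. Take $Z$, $p_0$ and $\mu$ from Lemma 3.3 with $(v,w)=(V_t,W_t)$, and let $p_j=\Pr\{Z=v+j\}$. Since $a_t/c_t>b/(1-b)$, we have $M_t^{(j)}\ge p_j/p_0$. Lemma 3.3 gives $\mu\le J$, so by Jensen's inequality,
$$M_t\ge\frac1{p_0}\sum_{j\ge1}\psi(j)p_j\ge\frac{(1-\alpha)\psi(\mu)}{p_0}=\frac{1-\alpha}{\mu p_0}\ge\frac1{2\alpha\Lambda}.\tag{5}$$
Ville's inequality yields (3).

For (4), let $J_0=\sqrt{\gamma m/2}<J$, and replace $\psi$ on $(0,J_0]$ by its tangent $(2J_0-x)/J_0^2$. The function remains convex and nonincreasing. For the iterates in (4), Lemma 3.3 gives $J_0\le\mu\le J$, so (5) still holds. Now
$$EM_0\le\int_0^\infty\psi=2+\ln(J/J_0)=\tfrac12\big(4+\ln(\Lambda/\gamma)\big),$$
and Ville's inequality yields (4). ∎

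The condition in (4) says that $\hat\phi\,\hat r(1-\hat r)\ge\gamma$, where $\hat\phi$ and $\hat r$ are the empirical coverage and risk. For such iterates the admissible level $\alpha$ does not depend on $m$, whereas the level $\delta/k$ of SGR tends to zero.

For the ImageNet setting of [9], with $m=25{,}000$ and $\delta=0.001$, (3) allows $\alpha=5.7\cdot10^{-6}$ for all iterates. A union bound over the $m$ thresholds of a fixed score uses $4\cdot10^{-8}$. SGR uses the larger level $6.7\cdot10^{-5}$, but for only 15 thresholds.

### 3.2 The Exact Worst Case for a Given Target

When $r^*$ is fixed, we can replace (3) by an equality. The next lemma compares any peeling strategy with a single coin. Its construction is in the spirit of Tukey's statistically equivalent blocks [18].

**Lemma 3.5.** *Fix a peeling strategy, a finite $T$, and $r\in[0,1)$. On an enlarged probability space there are mutually independent $\xi_i\sim\mathrm{Bernoulli}(r)$ and $\tau_i\sim\mathrm{Unif}[0,1]$, $i\le m$, with the following property. Let*
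$$v(u)=\sum_i\xi_i\mathbf 1\{\tau_i<u\},\qquad w(u)=\sum_i(1-\xi_i)\mathbf 1\{\tau_i<u\}.$$
*Almost surely, for all $t\le T$, if $R_t\ge r$ then $V_t\ge v(\phi_t)$ and $W_t\le w(\phi_t)$. If $R_t\le r$, both inequalities are reversed.*

**Proof.** Redefine $g_{T+1}\equiv0$, and let $s_i\in\{1,\dots,T+1\}$ be the first round in which example $i$ is rejected. Let $A_{i,t}=(0,a_t)$ if $\ell_i=1$, and $A_{i,t}=(1-c_t,1)$ if $\ell_i=0$. By Lemma 3.1, the interval $A_{i,s_i-1}\setminus A_{i,s_i}$ almost surely has positive length. Given $\mathcal F_{T+1}$, draw $U_i$ uniformly from it, independently over $i$.

We claim that, given $\mathcal F_t$, the $U_i$ are independent, with $U_i$ uniform on $A_{i,t}$ if $s_i>t$, and uniform on $A_{i,s_i-1}\setminus A_{i,s_i}$ otherwise. This holds for $t=T+1$. Assume it for $t+1$. The intervals $A_{i,t+1}$ are $\mathcal F_t$-measurable. By Lemma 3.1, the examples with $s_i>t$ survive the next round independently, with probabilities $|A_{i,t+1}|/|A_{i,t}|$. Averaging over which of them survive proves the claim for $t$.

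The losses are i.i.d. $\mathrm{Bernoulli}(a_0)$ and $1-c_0=a_0$. So the claim for $t=0$ shows that the $U_i$ are i.i.d. uniform on $[0,1]$. By construction,
$$V_t=\#\{i:U_i<a_t\},\qquad W_t=\#\{i:U_i>1-c_t\}.$$
Set $(\xi_i,\tau_i)=(1,U_i/r)$ if $U_i<r$, and $(\xi_i,\tau_i)=(0,(1-U_i)/(1-r))$ otherwise. These variables have the required law, and
$$v(u)=\#\{i:U_i<ru\},\qquad w(u)=\#\{i:U_i>1-(1-r)u\}.$$
The lemma follows because $a_t=R_t\phi_t$ and $c_t=(1-R_t)\phi_t$. ∎

Call $\mathcal C$ *monotone* if it excludes $(0,0)$ and is closed under decreasing $v$ and increasing $w$. The set $\mathcal C_\alpha$ is monotone, because $\Pr\{\mathrm{Bin}(v+w,r^*)\le v\}$ is the probability of seeing $w$ tails before $v+1$ heads.

Toss a coin with heads probability $r$. Let $h_m(\mathcal C,r)$ be the probability that the running pair (number of heads, number of tails) enters $\mathcal C$ within $m$ tosses. It can be computed in $O(m^2)$ operations, by propagating the law of the pair and removing the mass that enters $\mathcal C$.

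**Theorem 3.6.** *For every $m$, $r^*$ and monotone $\mathcal C$,*
$$\sup\ \Pr\{\exists t:(V_t,W_t)\in\mathcal C,\ R_t>r^*\}\ =\ \sup\ \Pr\{R(\hat g)>r^*\}\ =\ h_m(\mathcal C,r^*),$$
*where $\hat g$ is the output of PGR and the suprema are over all classification problems and peeling strategies.*

**Proof.** The second event is contained in the first. Suppose that the first occurs at some $t\le T$. By Lemma 3.5 with $r=r^*$ and by monotonicity, $(v(\phi_t),w(\phi_t))\in\mathcal C$. This pair counts the heads and tails in an initial segment of the $\xi_i$, sorted by $\tau_i$. The sorted sequence is i.i.d. $\mathrm{Bernoulli}(r^*)$, so the probability is at most $h_m(\mathcal C,r^*)$. Now let $T\to\infty$.

Conversely, let $x$ be uniform on $[0,1]$, and let $\ell\sim\mathrm{Bernoulli}(r)$ be independent of $x$, with $r>r^*$. Take $g_t=\mathbf 1\{x\le1-t/N\}$. Every iterate of positive coverage has risk $r$. As $N\to\infty$, the examples are rejected one at a time with probability tending to one. Hence $\Pr\{R(\hat g)>r^*\}\to h_m(\mathcal C,r)$. This is a polynomial in $r$, and we let $r\downarrow r^*$. ∎

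Thus PGR satisfies (1) in all cases if and only if $h_m(\mathcal C,r^*)\le\delta$. The worst case is already approached by thresholds of a fixed score. Sequential boundaries have been used for prespecified subgroups under normal approximations [15]. Theorem 3.6 shows that for binary losses they are exact, even for learned regions.

The criterion admits every union bound over sample sizes. Suppose that $n$ accepted examples are certified when at most $k_n$ are errors, where $\sum_{n\le m}\Pr\{\mathrm{Bin}(n,r^*)\le k_n\}\le\delta$. The monotone set $\bigcup_n\{v\le k_n,\ w\ge n-k_n\}$ contains all these certificates. A coin sequence that enters its $n$th part has at most $k_n$ heads after $n$ tosses, so $h_m\le\delta$. Any remaining slack can be used to enlarge the set.

### 3.3 Control of the Expected Risk

If a guarantee in expectation suffices, it is enough to add one error to the count, as in [3].

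**Theorem 3.7.** *Run PGR with $\mathcal C=\{(v,w):(v+1)/(v+w+1)\le r^*\}$. For every $P$, $f$, $m$ and peeling strategy, $E\,R(\hat g)\le r^*$.*

**Proof.** Let $\sigma$ be the time of entry into $\mathcal C$. If $\sigma=\infty$, then $R(\hat g)=0$. Otherwise $W_\sigma/(V_\sigma+1)\ge(1-r^*)/r^*$. By Lemma 3.2 and optional stopping,
$$E\,\frac{R(\hat g)}{1-R(\hat g)}\le\frac{r^*}{1-r^*}\,E\big[M^{(1)}_\sigma\mathbf 1\{\sigma<\infty\}\big]\le\frac{r^*}{1-r^*}.$$
Apply Jensen's inequality to the increasing concave function $x/(1+x)$. ∎

As with the false discovery rate, rejecting everything counts here as zero risk. This criterion differs from that of [1], which conditions on acceptance of the test point.

## 4 Peeling Strategies for Neural Networks

The simplest strategies use a fixed confidence-rate function $\kappa_f$, such as the softmax response. Call $\mathbf 1\{\kappa_f\ge\theta\}$ and $\mathbf 1\{\kappa_f>\theta\}$, for $\theta\in\mathbb R$, *threshold selectors*.

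**Corollary 4.1.** *For any fixed $\kappa_f$, the bounds (3) and (4) and the upper bound in Theorem 3.6 hold with the iterates replaced by all threshold selectors.*

**Proof.** Finitely many selectors $\mathbf 1\{\kappa_f\ge\theta\}$, in increasing order of $\theta$, form a peeling strategy. By continuity of probability, the bounds hold over all rational $\theta$. Every threshold selector $g$ is a monotone pointwise limit of these. Along the limit, the counts are eventually equal to those of $g$. If $g$ fails, then $\phi(g)>0$, so the risks converge to $R(g)$. The inequality on the risk is strict, so some rational threshold fails as well. ∎

This covers every threshold that SGR, or any other search, can visit. It also justifies the *full sweep*, which returns the largest threshold selector whose counts lie in $\mathcal C_\alpha$.

More generally, one may take $g_{t+1}=g_t\cdot\mathbf 1\{\kappa^{(t)}\ge\theta_t\}$, where the network $\kappa^{(t)}$ has been retrained on the examples rejected so far. One may also switch between scores, or raise a separate threshold for each predicted class. The bounds do not depend on the size of the network or on the number of classes. The value $\theta_t$ must not be read off the accepted inputs. However, rounds cost nothing, so it may be raised in arbitrarily small steps.

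The proofs use only that $\ell$ is a binary function of the example. A loss in $[0,1]$, as in bounded regression, can be replaced by a Bernoulli draw with that mean, which leaves every selective risk unchanged. To control the selective false-positive rate, condition on the true labels, apply the results to the negative examples, and treat the other examples as part of the seed.

## 5 Optimality Results

We now examine the tightness of Theorem 3.4, first for the risk and then for the coverage.

### 5.1 Optimality of the Risk Bound

We use the Darling–Erdős theorem [6]. Let $\Sigma_n$ be the partial sums of independent uniform signs, and put
$$z_m(x)=\frac{2\ln\ln m+\frac12\ln\ln\ln m-\frac12\ln(4\pi)+x}{\sqrt{2\ln\ln m}}.$$
Then $\Pr\{\max_{n\le m}\Sigma_n/\sqrt n>z_m(x)\}\to1-\exp(-e^{-x})$ for every real $x$.

**Proposition 5.1.** *Let $m\to\infty$, and choose $\alpha=\alpha_m$ so that the right side of (3) tends to $\delta\in(0,1)$. Let $\kappa_f(x)$ have a continuous law, and let $\ell$ be a fair coin independent of it. Then $R(g)>B^*_\alpha(V(g),W(g))$ for some threshold selector $g$ with probability at least $1-e^{-\delta}-o(1)$.*

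**Proof.** The assumption gives $\alpha\sim\delta/(\ln m\,\ln\ln m)$. The differences $W-V$ over the $n$ most confident examples form a walk $\Sigma_n$ as above. Fix $x$ with $e^{-x}<\delta$. The standard normal tail at $z_m(x)$ is asymptotic to $e^{-x}/(\ln m\,\ln\ln m)$. So, for large $m$, the Berry–Esseen theorem gives
$$\Pr\{\Sigma_n>z_m(x)\sqrt n\}<\alpha\qquad\text{for all }n\ge(\ln m)^4.$$
For such $n$, the event $\Sigma_n>z_m(x)\sqrt n$ therefore implies $B^*_\alpha<1/2=R$. A crossing with $n<(\ln m)^4$ has probability $o(1)$, by the Darling–Erdős theorem for that shorter horizon. The failure probability is thus at least $1-\exp(-e^{-x})-o(1)$. Let $e^{-x}\uparrow\delta$. ∎

Since $1-e^{-\delta}\ge\delta(1-\delta/2)$, the right side of (3) cannot be multiplied by any constant smaller than one.

### 5.2 Guaranteed Coverage

PGR stops at the first certified iterate, so its coverage is at least that of any certified iterate. The next theorem shows that all sufficiently good iterates are certified.

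**Theorem 5.2.** *Let $0\le r<r^*\le1/2$ and $0<\phi\le1$. Put $I=m\phi\,\mathrm{kl}(r,r^*)$ and $L=\ln(1/\alpha)$, and suppose that $I>L$. For every $P$, $f$ and peeling strategy,*
$$\Pr\{\exists t:\ \phi_t\ge\phi,\ R_t\le r,\ (V_t,W_t)\notin\mathcal C_\alpha\}\le\exp\Big(-\frac{(I-L)^2}{4I}\Big).$$

**Proof.** Let $G(v,w)=(r/r^*)^v\big((1-r)/(1-r^*)\big)^w$, with $0^0=1$. This function is nonincreasing in $v$ and nondecreasing in $w$. If $n=v+w$ and $Z\sim\mathrm{Bin}(n,r^*)$, then $EG(Z,n-Z)=1$, and Markov's inequality gives $\Pr\{Z\le v\}\le1/G(v,w)$. Hence $G(v,w)\ge e^L$ implies $(v,w)\in\mathcal C_\alpha$.

It suffices to consider $t\le T$ for finite $T$. By Lemma 3.5, the event in the theorem then implies that $G(v(u),w(u))<e^L$ for some $u\ge\phi$. Fix $s\in(0,1)$. Each toss $\xi_i$ multiplies $G^{-s}$ by an independent factor of mean $\beta(r^*)$, where
$$\beta(z)=r^{1-s}z^s+(1-r)^{1-s}(1-z)^s.$$
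For $r<z\le1/2$, put $x=r/z$ and $y=(1-r)/(1-z)$. Then $x+y\le2$, so the convexity of $u^{-s}$ gives
$$-\beta'(z)=s(1-s)\int_x^yu^{-s}\,du\ge s(1-s)(y-x)=s(1-s)\,\partial_z\mathrm{kl}(r,z).$$
As $\beta(r)=1$, we get $\beta(r^*)\le1-s(1-s)\,\mathrm{kl}(r,r^*)$.

Given the $\tau_i$, the process $G(v(u),w(u))^{-s}$ is therefore a supermartingale in $u$. Apply Ville's inequality from $u=\phi$, and average over $N=\#\{i:\tau_i<\phi\}\sim\mathrm{Bin}(m,\phi)$. The probability is at most
$$e^{sL}\,E\beta(r^*)^N\le\exp\big(sL-s(1-s)I\big).$$
Take $s=(I-L)/(2I)$. ∎

Let $1/m\le\delta\le1/2$ and put
$$L_0=\ln\frac{\ln m}{\delta}.$$
For large $m$, the level $\alpha=\delta/(L_0^2\ln m)$ makes the right side of (3) at most $\delta$, and it has $L=(1+o(1))L_0$. Suppose that, for a fixed $\epsilon>0$,
$$m\phi\,\mathrm{kl}(r,r^*)\ge(1+\epsilon)L_0.\tag{6}$$
Then, outside an event of probability $o(1)$, PGR attains coverage at least $\phi$ whenever its strategy has an iterate with coverage at least $\phi$ and risk at most $r$. The full sweep does so whenever such a threshold selector exists, as we see by applying Theorem 5.2 to that selector alone. The risk–coverage curve need not be monotone.

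### 5.3 Optimality of the Coverage

No learner can improve the constant in (6), whatever selection functions it uses. The proof follows the truncated second moment method of adaptive testing, where iterated logarithms are a known cost [16].

**Theorem 5.3.** *Fix $r^*\in(0,1/2]$ and $\epsilon\in(0,1)$, and let $m\to\infty$ with $1/m\le\delta\le1/2$. Let $x$ be uniform on $[0,1]$, $\mathcal Y=\{0,1\}$, $f\equiv0$ and $\kappa_f(x)=1-x$. Consider any learner, possibly randomized, that satisfies (1) for all $P$ with this marginal. There are $\phi$ and $r<r^*$, depending on $m$, such that*
$$m\phi\,\mathrm{kl}(r,r^*)=(1-\epsilon)L_0$$
*and the following holds. When the error probability is $r$ on $[0,\phi]$ and $r^*$ elsewhere, the learner's output has zero coverage with probability at least $1-\delta-o(1)$.*

**Proof.** All laws below are laws of the sample together with the learner's seed. Let $A$ be the event that the output has positive coverage, and let $P_0$ correspond to the constant error probability $r^*$. For any constant error probability above $r^*$, (1) gives $\Pr(A)\le\delta$. By continuity in total variation, $P_0(A)\le\delta$.

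Put $I=(1-\epsilon)L_0$, $q=L_0^2$, $K=\lfloor\ln m/(2\ln q)\rfloor$ and $\phi_j=q^{-j}$. For $1\le j\le K$ we have $m\phi_j\ge\sqrt m$, while $I\le2\ln m$. So for large $m$ there are $r_j<r^*$ with $m\phi_j\mathrm{kl}(r_j,r^*)=I$, and $r_j\to r^*$ uniformly in $j$.

Let $P_j$ have error probability $r_j$ on $[0,\phi_j]$ and $r^*$ elsewhere. Let $Q_j$ have error probability $r_j$ on $(\phi_{j+1},\phi_j]$ and $r^*$ elsewhere. Then $\mathrm{KL}(P_j\|Q_j)=I/q\to0$. By Pinsker's inequality, $P_j(A)\le Q_j(A)+o(1)$ uniformly in $j$.

Let $Y_j=dQ_j/dP_0$ and $H=e^{(1-\epsilon/2)L_0}$. Under $Q_j$, the variable $\ln Y_j$ is a sum of $m$ i.i.d. terms. Each term has size $O(r^*-r_j)$ and is nonzero with probability at most $\phi_j$. The sum thus has mean at most $I$ and variance $O(m\phi_j(r^*-r_j)^2)=O(I)$. By Chebyshev's inequality, $Q_j(Y_j>H)=O(1/L_0)$. Setting $\bar Y=K^{-1}\sum_jY_j\mathbf 1\{Y_j\le H\}$, we obtain
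$$\frac1K\sum_jP_j(A)\le E_0[\bar Y\mathbf 1_A]+o(1).$$

Under $P_0$, and given the inputs, the $Y_j$ have mean one. They are also independent, since they depend on the labels in disjoint intervals. So $\bar Y$ has conditional mean at most $1$ and conditional variance at most $H/K$. The Cauchy–Schwarz inequality gives
$$E_0[\bar Y\mathbf 1_A]\le\delta+\sqrt{\delta H/K}.$$
Finally,
$$\frac{\delta H}K=e^{-\epsilon L_0/2}\,\frac{\ln m}K=O\big(e^{-\epsilon L_0/2}\ln L_0\big)\to0.$$
Hence $P_j(A)\le\delta+o(1)$ for some $j$. ∎

## 6 Concluding Remarks

We have shown that one sample can serve both to learn a rejection function and to bound its risk at every step, provided that the accepted region only shrinks and its inputs stay hidden. For a given target, the worst-case cost is exactly that of monitoring one coin.

Our optimality statements concern the worst case. On a favorable distribution, a well-placed single test or a fixed-sequence test [2, 4] can certify more coverage. We have not measured how much coverage retraining gains in practice.

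Two theoretical questions remain open. Our treatment of bounded losses uses random rounding and does not benefit from a small variance, so a version that does would be useful for regression. Also, the classifier $f$ stays fixed here. The problem raised in [9], of training $f$ and $g$ together under a risk guarantee, calls for an analogue of Lemma 3.2 in which the losses themselves may change.
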